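# The limits of low precision quantum circuit simulation when only one output is needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger simulation of $Q$ qubits with $B$ bits per amplitude loses the state vector after about $2^B$ rounded gates. We ask how long it can still compute one amplitude or expectation value to a small additive error. The answer is about $Q$ times longer. For amplitudes, Betelu's logarithmic format achieves this with unbiased rounding in a random Clifford frame, at the usual $O(2^Q)$ cost per few-qubit gate. We then determine the limit for all simulators that read each gate once and keep $B2^Q$ bits between gates. For $G$ arbitrary unitary gates, large $Q$ and $2^{-Q/2}\le B\le 2^{Q/2}$, the optimal worst-case mean square error of an amplitude is, up to constant factors,
$$\min\left\{1,\ 2^{-Q}\left((1-2^{-B})^{-G}-1\right)\right\}.$$
There is a sharp transition at $G_*=-Q/\log_2(1-2^{-B})$ gates, and at $G_*/2$ for bounded observables. A weaker lower bound holds for gates that act on pairs of amplitudes.

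## I. Introduction

A Schrödinger simulation stores $N=2^Q$ amplitudes, so the number of bits $B$ given to each one decides which circuits fit in memory. Betelu [1] proposed a logarithmic polar format and modeled the squared error of the state as $\sigma^2\approx G\varepsilon^2$. Here $G$ counts the gates followed by rounding, and $\varepsilon^2\propto2^{-B}$ is the error of one conversion. For $Q=50$ and $B=16$, the tolerance $\sigma=1/2$ is reached after 475 gates. Studies of lossy compression [2], [3] also judge accuracy on the whole vector, through its fidelity.

Many computations need a single number, and an error spread over $N$ directions has little effect on any one of them. The goal of this work is to find how far a simulation can usefully continue after $\sigma$ has passed one.

Let $\psi_t=U_t\cdots U_1|0\rangle$, and consider the output
$$a=\langle y,\psi_G\rangle,\qquad \|y\|=1 .$$
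A *$B$-bit simulator* receives the gates one at a time and then receives $y$, which can be regarded as one last gate applied backward to a basis state. Between gates it keeps a word $m_t$ with at most $2^{BN}$ possible values. This word is any measurable function of $m_{t-1}$, $U_t$ and random numbers, which may be reread at no cost. The estimate $\hat a$ is computed from $m_G$, $y$ and the random numbers. We write $\mathcal E(B,G)$ for the infimum over simulators of the worst-case value of $\mathbb E|\hat a-a|^2$.

All errors below are additive. The results therefore concern outputs well above $N^{-1/2}$, such as acceptance probabilities and energies. They do not improve full sampling from random circuits. The lower bounds use gates with at least of order $N$ parameters each. Some such condition is necessary, since a circuit with a short description can be kept in memory exactly.

The closest earlier results concern one or two conversions. Inner products after one conversion were studied by Alon and Klartag [4]. Gosset and Smolin [5] used a random Clifford unitary to compress a final state for estimating observables. For the real version of $G=2$, Klauck and Lim [6] gave an $O(\sqrt N)$-bit protocol and an $\Omega(N^{1/3})$ lower bound, and the related vector-in-subspace problem now has tight bounds [7]. For fixed $G\ge2$ our transition lies at $BN\approx N^{1-1/G}$, an exponent familiar from query complexity [8]. The contributions here are the error law for all depths, the constant in the transition, and a simulator that operates beyond the limit of [1].

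Section II bounds the error of one amplitude in the logarithmic format. Section III constructs an optimal format, and Section IV proves that no simulator does better. Section V treats observables and gates acting on pairs of amplitudes.

## II. Error of one amplitude in the logarithmic format

### A. An unbiased conversion

The format of [1] has $B=E+F+A$ bits. It rounds $\ln|c|$ to a multiple of $h=2^{-F}$ and $\arg c$ to a multiple of $g=2\pi2^{-A}$, giving a number $T(c)$. The moduli range from $\mu=\exp(-2^E+h)$ to 1, and one word of modulus $\mu$ is reserved for zero. Put $\mu_1=\mu e^{2h}$, and assume $A\ge2$ and $8N\mu_1^2\le1$. Random numbers and the arithmetic between conversions are treated as exact.

We convert a nonzero vector $v$ in three steps.

1. Store the integer $j$ with $2^{j-1}<\|v\|\le2^j$, and put $c_k=v_k/2^j$.
2. If $0<|c_k|<\mu_1$, let $c_k'$ be $\mu_1c_k/|c_k|$ with probability $|c_k|/\mu_1$, and zero otherwise. For the other entries let $c_k'=c_k$.
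3. Draw $d_k$ uniformly from the rectangle $[0,h)+i[0,g)$ and store $T(c_k'e^{-d_k})$. Read it back as $\tilde v_k=2^jT(c_k'e^{-d_k})e^{d_k}/\kappa$, with $\kappa$ given below.

Step 3 is subtractive dithering [9] of the logarithm. It differs from the random factors of [1] because the dither is removed on reading.

For every nonzero $c_k'$, the error $\eta_k$ of the logarithm is uniform on $[-h/2,h/2]+i[-g/2,g/2]$. Thus $\tilde v_k=2^jc_k'e^{\eta_k}/\kappa$, which is unbiased if $\kappa=\mathbb Ee^{\eta_k}$. Direct integration gives
$$1+\varepsilon_1^2:=\frac{\mathbb E|e^{\eta_k}|^2}{\kappa^2}=\frac h2\coth\frac h2\cdot\frac{(g/2)^2}{\sin^2(g/2)} .\tag{1}$$
To leading order $\varepsilon_1^2=(h^2+g^2)/12$, as in [1]. Since $\mathbb E|c_k'|^2\le|c_k|^2+\mu_1^2/4$,
$$\operatorname{Var}\tilde v_k\le\varepsilon_1^2|v_k|^2+(1+\varepsilon_1^2)\mu_1^2\|v\|^2.\tag{2}$$

The entries moved in step 2 carry at most half of $\|v\|^2$, both before and after the move. The norm therefore changes by a bounded factor, and $j$ needs only $\log_2G+O(1)$ bits.

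The dithers need not be stored individually. For each conversion draw $\alpha,\beta$ uniformly from $[0,1)^3$, and use $\alpha+k\beta\bmod1$ as the three random numbers of entry $k$. These triples are pairwise independent, so the errors are uncorrelated.

We say that a conversion *has error $\varepsilon^2$* if, for a fixed doubly stochastic matrix $S$ and all $v$,
$$\mathbb E\tilde v=v,\qquad \mathbb E(\tilde v-v)(\tilde v-v)^\dagger\preceq\varepsilon^2\mathcal D(vv^\dagger).\tag{3}$$
Here $\mathcal D(R)$ is the diagonal matrix obtained by applying $S$ to the diagonal of $R$. By (2), the conversion above has error
$$\varepsilon^2=\varepsilon_1^2+(1+\varepsilon_1^2)N\mu_1^2 .\tag{4}$$

### B. Error accumulation in a random frame

Unbiased errors accumulate as a martingale [10], but they need not spread out. If all gates act on the first qubit, only two amplitudes are ever nonzero. One of them then has mean square error at least $((1+\varepsilon_1^2)^G-1)/2$, however large $Q$ is. A single change of basis removes this problem.

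Draw one uniformly random Clifford unitary $C$. Start from $\tilde\psi_0=C|0\rangle$. At step $t$ apply $V_t=CU_tC^\dagger$ and convert the result, with fresh random numbers, to obtain $\tilde\psi_t$. Return $\hat a=\langle Cy,\tilde\psi_G\rangle$, which is unbiased by (3).

Fix $C$ and let $R_t=\mathbb E\tilde\psi_t\tilde\psi_t^\dagger$. By (3),
$$R_t\preceq(\mathrm{id}+\varepsilon^2\mathcal D)(V_tR_{t-1}V_t^\dagger).$$
The maps on the right preserve order, so we can iterate. The resulting bound on $\mathbb E|\hat a|^2=\langle Cy,R_GCy\rangle$ is a sum over the sets $J\subseteq\{1,\dots,G\}$ of times at which $\mathcal D$ acts.

The empty set contributes $|a|^2$. A set with first element $t_1$ and last element $t_2$ contributes $\varepsilon^{2|J|}q^TMp$, where
$$p_k=|(C\psi_{t_1})_k|^2,\qquad q_k=|(CU_{t_2+1}^\dagger\cdots U_G^\dagger y)_k|^2 .$$
The matrix $M$ is a product of copies of $S$ and of matrices $(|W_{kl}|^2)$ with $W$ unitary. It is doubly stochastic, so
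$$q^TMp\le\tfrac12(\|p\|_2^2+\|q\|_2^2).$$

The Clifford group is a unitary 2-design [11], meaning that its second moments agree with those of Haar measure. Hence $\mathbb E\|p\|_2^2=\mathbb E\|q\|_2^2=2/(N+1)$. Summing over the nonempty sets $J$ proves the following.

**Theorem 1.** *For any conversion with error $\varepsilon^2$, any unitaries $U_1,\dots,U_G$ and any fixed unit vector $y$, the estimate $\hat a$ is unbiased and*
$$\mathbb E|\hat a-a|^2\le\frac{2}{N+1}\left((1+\varepsilon^2)^G-1\right).\tag{5}$$

The root mean square error is thus at most $\delta$ as long as
$$G\le\frac{\ln\left(1+\delta^2(N+1)/2\right)}{\ln(1+\varepsilon^2)}.\tag{6}$$
For fixed $\delta$, small $\varepsilon$ and large $Q$, this is about $Q\ln2/\varepsilon^2$ gates.

### C. Cost and typical values

Suppose that each gate acts on at most $r$ qubits and that $y$ is a basis state. Clifford gates can be commuted to the end and absorbed in $y$, so $G$ counts only the other gates.

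Each $V_t$ is then a linear combination of products of $2r$ Pauli strings. A Pauli string sends $|k\rangle$ to a multiple of $|k\oplus s\rangle$ for a fixed bit string $s$. Therefore $V_t$ splits into blocks of at most $4^r$ amplitudes, and for fixed $r$ it can be applied in place with $O(N)$ word operations. The norm needed in step 1 is accumulated during the preceding sweep. The vectors $C|0\rangle$ and $Cy$ are stabilizer states, whose amplitudes, including phases, can be generated in polynomial time [12].

The frame has two costs. Toffoli and $T$ gates, which are exact in [1], now require rounding. On a cluster, gates that were local to a node may also require communication.

| $B$ | $E,F,A$ | $\varepsilon^2$ | Gates in [1], $\sigma=1/2$ | Gates by (6), $\delta=0.01$ | $G_*$ |
|---|---|---|---|---|---|
| 8 | 5, 0, 3 | $1.39\times10^{-1}$ | 2 | 189 | $8.85\times10^3$ |
| 12 | 5, 2, 5 | $8.44\times10^{-3}$ | 30 | 2945 | $1.42\times10^5$ |
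| 16 | 5, 4, 7 | $5.26\times10^{-4}$ | 475 | $4.70\times10^4$ | $2.27\times10^6$ |
| 20 | 5, 6, 9 | $3.29\times10^{-5}$ | 7600 | $7.52\times10^5$ | $3.63\times10^7$ |
| 24 | 5, 8, 11 | $2.06\times10^{-6}$ | $1.22\times10^5$ | $1.20\times10^7$ | $5.81\times10^8$ |

*Table I. Values for $Q=50$ with the triplets of [1]. The last column is the transition of Theorem 2. All entries are evaluated from formulas, not from simulations.*

A Pauli expectation value $\langle0|U^\dagger OU|0\rangle$ is itself an amplitude, of a circuit with twice as many non-Clifford gates.

## III. A block format with optimal conversion error

We now lower $\varepsilon^2$ to essentially $1/(2^B-1)$. The construction combines a random covering [13] with the rescaling used in unbiased vector quantization [14]. Fix $b>0$, put $s=2^{-b}$, and split the vector into blocks of length $n\ge2$.

### A. The codebook

On complex lines in $\mathbb C^n$ use the metric $\sqrt{1-|\langle u,v\rangle|^2}$, with $u,v$ unit vectors. A ball of radius $r$ has measure $r^{2n-2}$. Put $\tau=\sqrt s/n$. A maximal $\tau$-separated set has at most $(2/\tau)^{2n-2}$ points.

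A ball of radius $\sqrt s-\tau$ has measure at least $e^{-2}s^{n-1}$. By a union bound, $O(n\ln(2/\tau)s^{1-n})$ random lines meet all such balls around the separated set with positive probability. Hence there is a codebook, indexed by $bn+O(\log n)$ bits, in which every unit vector $v$ has a codeword $u$ with $|\langle v,u\rangle|^2\ge1-s$.

### B. The conversion error

For each block $v_i$, rotate the codebook by an independent Haar unitary and store the index of the nearest codeword $u_i$. Put $w_i=\|v_i\|^2/\langle v_i,u_i\rangle$, or $w_i=0$ for a zero block. Then $w_iu_i=v_i+\xi_i$ with $\xi_i\perp v_i$, and $|w_i|^2\le\|v_i\|^2/(1-s)$.

The law of $\xi_i$ is invariant under the unitaries of $v_i^\perp$. Therefore
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i\xi_i^\dagger\preceq\frac{s\,\|v_i\|^2}{(1-s)(n-1)}I .$$

Store the vector of scalars $w_i$ as in Section II-A, with error $\varepsilon_w^2\le s/(n(n-1))$ and associated matrix $S'$. This takes $O(b+\log n+\log Q)$ bits per scalar. Given the codewords, these errors are centered and uncorrelated. They add to block $i$ a covariance of at most
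$$\frac{\varepsilon_w^2}{1-s}\sum_lS'_{il}\|v_l\|^2\,I .$$
Both contributions have the form (3), with $S$ averaging within blocks. Their sum gives
$$\varepsilon^2=\frac{n+1}{n-1}\cdot\frac1{2^b-1},\qquad B=b+O\!\left(\frac{b+\log n+\log Q}{n}\right),\tag{7}$$
apart from the single exponent $j$. For fixed $n$ and $b$ the search costs $O(1)$ per amplitude. For $n=N$ it is impractical, and we use that case only to locate the limit.

### C. The resulting error of an amplitude

Define
$$\Lambda(B)=-\ln(1-2^{-B}),\qquad G_*=\frac{Q\ln2}{\Lambda(B)} .$$
Assume $N^{-1/2}\le B\le N^{1/2}$. Since $|d\ln\Lambda/dB|\le\ln2/(1-2^{-B})$, we have the following stability estimate.

> **(S)** Changing $B$ by $O((B+Q)/N)$ changes $\Lambda$ by a factor $1+O(Q/\sqrt N)$. If $G\Lambda\le\ln(N+1)$, it changes $e^{G\Lambda}-1$ by a factor $1+O(Q^2/\sqrt N)$.

Take $n=N$ and suppose $G\Lambda\le\ln(N+1)$, so that $G\le2^B\ln(N+1)$. The exponent $j$ then has $O(GQ)$ possible values, and all the data fit in $BN$ bits with $b=B-O((B+Q)/N)$. By (7),
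$$\ln(1+\varepsilon^2)\le\frac{N+1}{N-1}\Lambda(b).$$
We apply (5) and (S). For larger $G$ the simulator simply returns zero. This gives, for large $Q$,
$$\mathcal E(B,G)\le3\min\left\{1,\frac{e^{G\Lambda(B)}-1}{N}\right\}.\tag{8}$$

## IV. Lower bound for all simulators

The idea is to apply the same random gates to two nearby initial states. Even when the path of the first state is known, each gate gives the displacement between them a fresh random direction. The memory can retain only part of this direction, so the two outputs become indistinguishable. This is a contraction argument in the sense of coarse Ricci curvature [15]. The main step is to find the exact rate.

We fix the simulator's random numbers throughout. The input distributions below do not depend on them, so all bounds can be averaged over them afterward.

### A. The mean of a random direction

We need a form of the rate-distortion bound with no lower-order terms. Let $u$ be a random unit vector in $\mathbb R^\ell$, $\ell\ge2$, with relative entropy $K$ from the uniform law, in nats. We claim that
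$$\|\mathbb Eu\|^2\le1-e^{-2K/(\ell-1)} .\tag{9}$$

Let $z_1$ be a coordinate of a uniform unit vector. Its density is proportional to $(1-z_1^2)^{(\ell-3)/2}$. Put $\varphi(\lambda)=\ln\mathbb Ee^{\lambda z_1}$, and let $x=\varphi'(\lambda)$ be the mean under the law tilted by $e^{\lambda z_1}$. As $\lambda$ runs over $[0,\infty)$, $x$ increases from 0 to 1. Integration by parts gives
$$(\ell-1)x=\lambda\,\mathbb E_\lambda(1-z_1^2)\le\lambda(1-x^2).$$
With $r=\|\mathbb Eu\|$, the variational formula for relative entropy yields
$$K\ge\sup_\lambda\left(\lambda r-\varphi(\lambda)\right)=\int_0^r\lambda(x)\,dx\ge-\frac{\ell-1}2\ln(1-r^2),$$
which is (9).

Now let $U$ be Haar distributed, let $m$ be a function of $U$ with at most $2^{BN}$ values, and let $x,v$ be orthonormal in $\mathbb C^N$. Given $Ux$, the vector $Uv$ is uniform on a sphere in $\mathbb R^{2N-2}$. Further conditioning on $m$ produces a mean relative entropy
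$$I(Uv;m\mid Ux)\le BN\ln2 .$$
The right side of (9) is concave in $K$, so
$$\mathbb E\big\|\mathbb E[Uv\mid Ux,m]\big\|^2\le\rho^2:=1-2^{-BN/(N-3/2)} .\tag{10}$$
The same argument in $\mathbb R^{2N}$ gives
$$\mathbb E\big\|\mathbb E[Ux\mid m]\big\|^2\le\rho^2.\tag{11}$$

### B. Loss of the initial state

Let the gates be independent and Haar distributed. Put $m=(m_1,\dots,m_G)$ and $f=\rho^{2G}$. For orthonormal $x,v$, define
$$x_t=U_t\cdots U_1x,\qquad v_t=\mathbb E[U_t\cdots U_1v\mid\mathcal F_t],$$
where $\mathcal F_t$ is generated by $x_1,\dots,x_t,m_1,\dots,m_t$. Then $v_t\perp x_t$.

The gate $U_t$ is independent of the past, and $\mathcal F_t$ is determined by $\mathcal F_{t-1}$ and $U_t$. The tower property therefore gives $v_t=\mathbb E[U_tv_{t-1}\mid\mathcal F_t]$. Applying (10) conditionally on $\mathcal F_{t-1}$ at each step,
$$\mathbb E\|v_G\|^2\le f.\tag{12}$$

Give projective space the metric $\arccos|\langle x,x'\rangle|$, which has diameter $\pi/2$. For each value of $m$, take a $C^1$ function $H_m$ on this space with gradient of norm at most one. Put
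$$\Psi(x)=\mathbb EH_m(U_G\cdots U_1x).$$
The words depend on the gates and not on $x$. Since $\nabla H_m(x_G)$ is $\mathcal F_G$-measurable,
$$|\partial_v\Psi(x)|=\left|\mathbb E\operatorname{Re}\langle\nabla H_m(x_G),v_G\rangle\right|\le\sqrt f .$$
Hence $\Psi(|0\rangle)$ differs from the average of $\Psi$ by at most $\frac\pi2\sqrt f$.

When $x$ is uniform, $U_G\cdots U_1x$ is uniform and independent of $m$. Apply Kantorovich–Rubinstein duality for each of the finitely many values of $m$. The $C^1$ functions suffice, because smoothing over the unitary group preserves Lipschitz bounds. We obtain a coupling of $\psi_G$ with a unit vector $z$ whose line is uniform and independent of $m$. With a suitable choice of the phase of $z$,
$$\mathbb E\|\psi_G-z\|\le\tfrac\pi2\sqrt f .\tag{13}$$

### C. The optimal error

We use two input distributions with the same random gates. Under $P_0$, the vector $y$ is uniform and independent of the gates. Under $P_1$, it is the normalization of $\gamma+\theta\omega\psi_G$. Here $\theta>0$ is a parameter, $\omega$ is a uniform phase, and $\gamma$ is a complex Gaussian vector with $\mathbb E\gamma\gamma^\dagger=I$.

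Replacing $\psi_G$ by $z$ in $P_1$ gives $(m,y)$ the law it has under $P_0$. Two such Gaussians with means a distance $\Delta$ apart have total variation distance at most $\Delta/\sqrt\pi$. By (13), the laws of $(m,y)$ satisfy
$$\operatorname{TV}(P_0,P_1)\le\theta\sqrt f .\tag{14}$$
We consider three regimes, assuming $N\ge48^2$.

*Small accumulated error: $f\ge192^{-2}$.* The induction leading to (12), with (11) in place of (10), gives $\mathbb E\|\mathbb E[\psi_G\mid m]\|^2\le f$. Under $P_0$, the best estimate is $\langle y,\mathbb E[\psi_G\mid m]\rangle$. Thus
$$\mathbb E|\hat a-a|^2\ge\frac{1-f}N\ge192^{-2}\,\frac{1/f-1}N .$$

*Large accumulated error: $f<192^{-2}$.* Take $\theta=\min\{1/(4\sqrt f),\sqrt N\}\ge48$, so that (14) is at most $1/4$. Markov's inequality gives two facts.

- Under $P_0$, with probability at least $15/16$, we have $|a|\le4/\sqrt N\le\theta/(12\sqrt N)$.
- Under $P_1$, with probability at least $7/8$, both $|\langle\gamma,\psi_G\rangle|\le4$ and $\|\gamma\|\le4\sqrt N$ hold. Then $|a|\ge(\theta-4)/(5\sqrt N)\ge\theta/(6\sqrt N)$.

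The test that compares $|\hat a|$ with $\theta/(8\sqrt N)$ has error probabilities summing to at least $3/4$. Under one of the two distributions, therefore, $|\hat a-a|\ge\theta/(24\sqrt N)$ with probability at least $1/4$. The mean square error is at least a constant times $\min\{1,1/(Nf)\}$.

*Complete failure: $Nf\to0$.* Take $\theta=(N/f)^{1/4}$. Then $\theta^2/N\to\infty$ and $\theta\sqrt f\to0$. In probability, $|a|\to1$ under $P_1$ and $|a|\to0$ under $P_0$, while (14) tends to zero.

Finally, $f=\exp(-G\Lambda(B'))$ with $B'=BN/(N-3/2)$. By (S) we may replace $B'$ by $B$ in these bounds. Together with (8), this proves the main result.

**Theorem 2.** *There are absolute constants $c>0$ and $Q_0$ with the following property. For $Q\ge Q_0$, $N^{-1/2}\le B\le N^{1/2}$ and any number $G\ge1$ of arbitrary unitary gates,*
$$c\le\frac{\mathcal E(B,G)}{\min\left\{1,\ \big((1-2^{-B})^{-G}-1\big)/N\right\}}\le3 .$$
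*For fixed $\delta>0$, the mean square error can be made at most $3N^{-\delta}$ when $G\le(1-\delta)G_*$. When $G\ge(1+\delta)G_*$, no $B$-bit simulator can distinguish $|a|=1-o(1)$ from $|a|=o(1)$ with an advantage bounded away from zero as $Q\to\infty$.*

For example, one bit per amplitude gives $G_*=Q$.

## V. Observables and sparse gates

### A. Expectation values

Now the final input is a Hermitian matrix $O$ with $\|O\|\le1$, and the output is $\langle\psi_G,O\psi_G\rangle$. We show that the transition moves to $G_*/2$.

For the upper bound, use the format with $n=N$. Its conversion commutes in distribution with every unitary, because the codebook is Haar rotated and the scalar has an independent relative error. After undoing the frame, we can therefore write
$$\tilde\psi_G=\alpha\psi_G+\beta u,$$
where $\beta\ge0$ and $u$ is a uniform unit vector in $\psi_G^\perp$, independent of $(\alpha,\beta)$.

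Put $\Sigma=(1+\varepsilon^2)^G-1$. Theorem 1 gives $\mathbb E|\alpha-1|^2\le2\Sigma/N$, and taking traces in (3) gives $\mathbb E\beta^2\le\Sigma$. Let $O_0$ be the traceless part of $O$, and return
$$\langle\tilde\psi_G,O_0\tilde\psi_G\rangle+\operatorname{tr}O/N .$$
Both $\langle u,O_0u\rangle$ and $\langle\psi_G,O_0u\rangle$ have second moment $O(1/N)$. For $\Sigma\le N$, the mean absolute error is therefore $O(\sqrt{\Sigma/N}+\Sigma/\sqrt N)$. By (S), it tends to zero when $G\le(1-\delta)G_*/2$.

For the lower bound, let $G\ge(1+\delta)G_*/2$, so that $Nf^2\to0$. Let $X$ be a random Hermitian matrix with density proportional to $\exp(-N\operatorname{tr}X^2/2)$. Its norm tends to 2 in probability. Take
$$O=\tfrac13\left(X+\tfrac12uu^\dagger\right),$$
replaced by zero in the event, of probability $o(1)$, that its norm exceeds one. Under $P_1$ let $u=\psi_G$. Under $P_0$ let $u$ be uniform and independent of the gates. The output tends in probability to $1/6$ and to $0$, respectively.

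We compare the laws of $(m,O)$ by the second moment method for spiked matrices [16]. Let $L_u$ be the likelihood ratio of $X+\frac12uu^\dagger$ with respect to $X$. A Gaussian integral gives
$$\mathbb EL_uL_{u'}=k(u,u'):=\exp\left(N|\langle u,u'\rangle|^2/4\right).$$

Choose $\tau$ with $\sqrt f\ll\tau\ll N^{-1/4}$. In the coupling (13), write $\psi_G=z+\xi$. The event $\mathcal A=\{\|\xi\|\le\tau\}$ has probability $1-o(1)$. It therefore suffices to show, uniformly in $m$, that $\mathbb E[1_{\mathcal A}(L_{\psi_G}-L_z)\mid m]$ tends to zero in $L^2$ of the law of $X$.

Let primes denote an independent copy given $m$. The squared norm is the conditional expectation of
$$1_{\mathcal A}1_{\mathcal A'}\left[k(\psi_G,\psi_G')-k(\psi_G,z')-k(z,\psi_G')+k(z,z')\right].\tag{15}$$
Define
$$\zeta_0=\sqrt N|\langle z,z'\rangle|,\qquad\zeta_1=\frac{\sqrt N|\langle\xi,z'\rangle|}{\|\xi\|},\qquad\zeta_2=\frac{\sqrt N|\langle z,\xi'\rangle|}{\|\xi'\|},$$
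with $0/0=0$. Each involves the overlap of a uniform line with an independent vector. Hence $\mathbb E\zeta_i^{2l}\le l!$, and $\mathbb Ee^{\lambda\zeta_i^2}\le1/(1-\lambda)$ for $0\le\lambda<1$.

On $\mathcal A\cap\mathcal A'$, the modulus of each overlap in (15), multiplied by $\sqrt N$, is within
$$\Delta=\tau(\zeta_1+\zeta_2)+\sqrt N\tau^2$$
of $\zeta_0$. By the mean value theorem, (15) is at most
$$2\Delta(\zeta_0+\Delta)\exp\left(\tfrac38\zeta_0^2+\tfrac34\Delta^2\right).$$
The factor $e^{3\zeta_0^2/8}$ is bounded in $L^2$. By Hölder's inequality, the remaining factor has $L^2$ norm $O(\tau+\sqrt N\tau^2)=o(1)$. Thus the total variation distance between $P_0$ and $P_1$ tends to zero. Comparing the simulator's estimate with $1/12$ gives the second half of the following theorem.

**Theorem 3.** *Fix $\delta>0$ and let $Q\to\infty$, with $N^{-1/2}\le B\le N^{1/2}$ and arbitrary unitary gates. If $G\le(1-\delta)G_*/2$, some $B$-bit simulator estimates any observable of norm at most one with mean absolute error $o(1)$. If $G\ge(1+\delta)G_*/2$, every $B$-bit simulator errs on some input by at least $1/15$, with probability at least $1/2-o(1)$.*

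### B. Gates that act on pairs of amplitudes

Call a unitary a *pair gate* if it becomes a direct sum of $2\times2$ blocks after its rows and columns are permuted. All gates in [1] are pair gates, and so are uniformly controlled rotations. We show that a slightly weaker lower bound holds for them.

Let $1\le B\le Q$. Choose a power of two $n$ with $32(B+1)\le n<64(B+1)$, and put $L=\lceil2^{B+2}\rceil$. A *round* consists of a uniformly random Clifford unitary followed by unitaries $D_1,\dots,D_L$. Each $D_t$ is a direct sum of independent Haar unitaries on the same $N/n$ blocks of length $n$.

A Clifford unitary is a product of at most $Q$ Hadamard gates and two monomial matrices [17]. An $n\times n$ unitary is a product of $n$ layers of $2\times2$ blocks and a diagonal matrix [18]. A round therefore has $O(B2^B+Q)$ pair gates.

We repeat Section IV-B. This time the record $m$ consists of the Clifford unitaries and the words held after each $D_t$. The filtration contains this record and the states $x_t$ at the same times. Condition on the past at the start of a round, and rescale the current vector $v$ to norm one. Let $p_i$ be the squared norm of the part of its block $v^{(i)}$ that is orthogonal to the block $x^{(i)}$.

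After the Clifford unitary, the 2-design property shows that $\|x^{(i)}\|^2$ and $\|v^{(i)}\|^2$ have mean $n/N$ and variance at most $n/N^2$. It also gives $\mathbb E|\langle x^{(i)},v^{(i)}\rangle|^2\le n/N^2$. By the inequalities of Chebyshev and Markov, except with probability $16/n$, both squared norms are at least $n/(2N)$ and the squared overlap is at most $n^2/(8N^2)$. In that case
$$p_i\ge n/(4N).\tag{16}$$

Now apply $D_t$ and condition on the new state $x_t$. In each block, the parallel part of $v$ is known and keeps its norm. The orthogonal parts have independent uniform directions. Let $K_{t,i}$ be the relative entropy of the $i$th direction after also conditioning on the new word, with $K_{t,i}=0$ if $p_i=0$. Relative entropy from a product measure is superadditive, so
$$\sum_i\mathbb EK_{t,i}\le BN\ln2 .$$

By (9), the step multiplies $p_i$ by at most $1-\exp(-K_{t,i}/(n-3/2))$. This also holds if $x^{(i)}=0$, when the sphere is larger. By convexity, the whole round multiplies $p_i$ by at most
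$$\exp\left(-Le^{-\bar K_i/(n-3/2)}\right),\qquad\bar K_i=\frac1L\sum_tK_{t,i}.\tag{17}$$

For a uniformly random block, Markov's inequality gives $\bar K_i\le(B+1)n\ln2$ with probability at least $1/(B+1)$. On this event, (17) is at most $1/e$. With probability at least
$$\frac1{B+1}-\frac{16}n\ge\frac1{2(B+1)},$$
(16) holds as well, and the block loses at least $n/(8N)$ of squared norm. No block gains. Summing over blocks, a round multiplies $\mathbb E\|v\|^2$ by at most $1-1/(16(B+1))$.

After $\lceil32(B+1)Q\rceil$ rounds, (12) holds with $f=e^{-2Q}$. The derivations of (13), (14) and the complete failure regime then apply unchanged. Padding with identity gates gives the following.

**Theorem 4.** *There is an absolute constant $c'$ with the following property. Let $Q\to\infty$, $1\le B\le Q$ and $G\ge c'BQ(B2^B+Q)$. Even for circuits of $G$ pair gates, no $B$-bit simulator can distinguish $|a|=1-o(1)$ from $|a|=o(1)$ with an advantage bounded away from zero.*

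For $\log_2Q\le B\le Q$, this is within a factor $O(B^2)$ of the number of gates achieved by (8).

## VI. Summary and open questions

### A. Main findings

- With unbiased rounding in a random Clifford frame, the logarithmic format computes a prescribed amplitude to small additive error for about $Q\ln2/\varepsilon^2$ rounded gates. With 50 qubits and 16 bits, it guarantees root mean square error $0.01$ for 47,000 non-Clifford gates.
- For arbitrary unitary gates read once, and $N^{-1/2}\le B\le N^{1/2}$, the optimal error is determined up to an absolute constant. The transition is at $G_*$ for amplitudes and at $G_*/2$ for bounded observables, where $G_*\approx Q2^B\ln2$ for large $B$.
- For pair gates and $\log_2Q\le B\le Q$, the limit for amplitudes lies between constant multiples of $Q2^B$ and $B^2Q2^B$.

### B. Open questions

- Where is the transition when the task is to sample $k$ of the $Q$ output qubits?
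- Can the factor $B^2$ for pair gates be removed?
- Can the logarithmic format attain (5) in a frame that keeps most gates local to the nodes of a cluster?
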